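# The gap in second-order optimality conditions for 2-regular cone-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Arutyunov, Avakov and Izmailov obtained a second-order necessary optimality condition for problems with convex set constraints under 2-regularity. We show how far it is from being sufficient, for finite-dimensional problems whose constraint set is a closed convex cone with vertex at the reference value. Among cones with empty interior, its strict form characterizes quadratic growth for all 2-regular data exactly when the cone is a subspace or half of a subspace. For polyhedral cones we give a formula for the growth rate and a sufficient condition, and we show that the function in the formula can be prescribed arbitrarily within an explicit class. In $n$ variables, descent may require arcs that leave the critical ray at order $1+2^{-\Theta(n)}$, and detecting it is NP-hard even with one critical ray. For the product of $\mathbf R^4_+$ with any nonpolyhedral cone having nonempty interior, the gap can be infinite. For a semidefinite constraint of order $m\ge2$ combined with polyhedral constraints, the sharp order of undetected descent is $1+2^{1-m}$.

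**Keywords** Abnormal problem · 2-regularity · No-gap optimality condition · Quadratic growth · Semidefinite constraint

**Mathematics Subject Classification** 49K27 · 90C30 · 90C46 · 90C22

## 1 Introduction

Let $X$ and $Y$ be finite-dimensional Euclidean spaces and $Q\subset Y$ a closed convex cone. Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in X\mid F(x)\in Q\},\tag{1}$$

where $f:X\to\mathbf R$ is of class $C^2$ and $F:X\to Y$ is of class $C^3$. Throughout, the reference point is $0$, and $f(0)=0$, $F(0)=0$. For mathematical programs this loses no generality, since a polyhedron is locally a translated cone.

Under Robinson's constraint qualification (CQ), the second-order theory of (1) has no gap: the strict form of the necessary condition is equivalent to quadratic growth [7, Chapter 3]. When this CQ fails, one can use 2-regularity and Avakov's generalized Lagrangian [3]

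$$L_2(x,h,\lambda^1,\lambda^2)=f(x)+\langle\lambda^1,F(x)\rangle+\langle\lambda^2,F'(x)h\rangle.\tag{2}$$

For equality constraints, this approach gives both necessary and sufficient conditions [1,3,18]. For inequality constraints, necessary conditions appear in [13], and sufficient conditions under further regularity assumptions in [8]. Arutyunov, Avakov and Izmailov [2] proved a second-order necessary condition for an arbitrary closed convex constraint set. Other necessary conditions for degenerate problems are due to Gfrerer [11,12] and to Benko and Mehlitz [5]. To our knowledge, the distance between the condition of [2] and sufficiency has not been determined.

We study this distance. Our counterexamples are 2-regular in every nonzero tangent direction, and they satisfy the condition of [2] strictly, even without its curvature term. The results are as follows.

- **When there is no gap.** If $\operatorname{int}Q=\emptyset$, there is no gap for all 2-regular data exactly when $Q$ describes equalities and at most one inequality (Theorem 2).
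- **Polyhedral cones.** The growth rate lies between a minimum and a maximum over $\lambda^2$, the maximum being the quantity tested in [2] (Theorem 1, Corollary 1). Every semialgebraic, positively homogeneous behavior allowed by the corresponding Lipschitz estimate occurs (Theorem 3).
- **The cost of closing the polyhedral gap.** The parabolic arcs of [2] must be replaced by arcs $th+O(t^{1+\alpha})$ with $\alpha$ exponentially small in $\dim X$, and such arcs suffice (Theorem 4). An exact test is NP-hard for a single critical ray (Proposition 1).
- **Nonpolyhedral cones.** With four additional inequalities, every nonpolyhedral cone with nonempty interior permits undetected descent that is faster than quadratic (Theorem 6). For the semidefinite cone we find the sharp order (Theorem 5).

Several ideas come from earlier work. Two-sided multiplier bounds, and the square-root effect of two tangent parabolas, originate in sensitivity analysis [9,10]. The semidefinite error bound and the matrix family attaining it are due to Sturm [17]; see also [14]. Repeated squaring is a standard source of exponentially small exponents. Encoding a combinatorial problem by a quartic form follows Murty and Kabadi [16].

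Section 2 recalls the needed facts from [2], and Section 3 collects auxiliary lemmas. Section 4 treats the growth rate for polyhedral cones. Sections 5 and 6 give the lower bounds, and Section 7 contains two examples.

We write $K^\circ$ for the polar of a cone $K$, $\sigma(\cdot,S)$ for the support function of $S$, and $\mathbf S^m_+$ for the cone of positive semidefinite $m\times m$ matrices. A *half-subspace* is a set $L+\mathbf R_+e$, where $L$ is a subspace and $e\notin L$. The letter $\kappa$ denotes positive constants.

## 2 2-regularity and the growth rate

Put $c=f'(0)$, $A=F'(0)$, $B=F''(0)$, $D_1=A^{-1}(Q)$ and $P=\operatorname{cl}(Q+\operatorname{im}A)$. In our setting the cones introduced in [2] are

$$H_2=\{h\in D_1\mid B[h,h]\in P\},\qquad C_2=\{h\in H_2\mid\langle c,h\rangle\le0\}.\tag{3}$$

One inclusion for $H_2$ follows from [2, (53), (60)]. For the other, choose $\xi^k$ with $\operatorname{dist}(A\xi^k+B[h,h],Q)\to0$, and take $x^k=t_k\xi^k/2$ in [2, (55)], with $t_k\downarrow0$ fast enough.

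The mapping $F$ is *2-regular in the direction* $h$ if

$$\operatorname{im}A+B[h,D_1]-Q=Y.\tag{4}$$

By separation, this is equivalent to the implication

$$\lambda\in P^\circ,\quad\langle\lambda,B[h,\xi]\rangle\ge0\ \ \forall\,\xi\in D_1\quad\Longrightarrow\quad\lambda=0.\tag{5}$$

It is *2-regular at* $0$ if this holds for all $h\in H_2\setminus\{0\}$. By [2, Lemma 3], condition (4) implies

$$\operatorname{dist}(th',D)\le\kappa\operatorname{dist}(F(th'),Q)/t\tag{6}$$

for $h'$ near $h$ and small $t>0$. By [2, Theorem 1], the contingent cone to $D$ at $0$ is contained in $H_2$, with equality if $F$ is 2-regular at $0$. In that case local optimality of $0$ implies

$$\langle c,h\rangle\ge0\quad\forall\,h\in H_2.\tag{7}$$

Let $\Lambda(h)$ be the set of pairs $(\lambda^1,\lambda^2)\in Q^\circ\times Q^\circ$ such that

$$c+A^*\lambda^1+(B[h])^*\lambda^2=0,\qquad A^*\lambda^2=0,\tag{8}$$

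and let $\Lambda^2(h)$ be the set of their second components. Define

$$\begin{aligned}\mathcal L(h,\lambda^1,\lambda^2)&=\frac{\partial^2L_2}{\partial x^2}\Big(0,h,\lambda^1,\tfrac13\lambda^2\Big)[h,h]\\&=f''(0)[h,h]+\langle\lambda^1,B[h,h]\rangle+\tfrac13\langle\lambda^2,F'''(0)[h,h,h]\rangle.\end{aligned}\tag{9}$$

The necessary condition [2, Theorem 6] requires, for each 2-regular $h\in C_2$, multipliers for which $\mathcal L$ minus a curvature term is nonnegative. For multipliers in $\Lambda(h)$, that term is nonpositive [2, Proposition 4]. Hence the following property implies the condition of [2] with strict inequality for all $h\in C_2\setminus\{0\}$.

**Definition 1** *Condition* (S) holds if (7) is satisfied and, for each $h\in C_2\setminus\{0\}$, some $(\lambda^1,\lambda^2)\in\Lambda(h)$ satisfies $\mathcal L(h,\lambda^1,\lambda^2)>0$.

The *growth rate* in the direction $h$ is

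$$q(h)=\liminf_{t\downarrow0,\ h'\to h,\ th'\in D}\frac{2f(th')}{t^2}.\tag{10}$$

*Quadratic growth* means that $f(x)\ge\kappa\|x\|^2$ on $D$ near $0$. By compactness of the unit sphere, it holds if and only if $q>0$ on $C_2\setminus\{0\}$. If $q(h)<0$ for some $h$, then $0$ is not a local solution.

## 3 Auxiliary results

**Lemma 1** *If $F$ is 2-regular in a direction $h\in H_2$, then for all $g$ near $h$*

$$\operatorname{dist}(g,H_2)\le\kappa\big(\operatorname{dist}(g,D_1)+\operatorname{dist}(B[g,g],P)\big).\tag{11}$$

*Proof* By (5), the only pair $(\nu,\lambda)\in D_1^\circ\times P^\circ$ with $\nu+2(B[h])^*\lambda=0$ is zero. Thus the system $(g,B[g,g])\in D_1\times P$ satisfies Robinson's CQ at $h$. Now (11) is Robinson's stability theorem [7, Theorem 2.87]. □

We shall use Hoffman's lemma: the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual, with a constant independent of the right-hand side.

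**Lemma 2** *Let $Q$ be polyhedral. There is $\kappa$ such that, whenever $A\eta+b\in Q$, some $\xi$ satisfies $A\xi+b\in Q$, $\eta-\xi\in D_1$ and $\|\xi\|\le\kappa\|b\|$.*

*Proof* Write $Q=\{y\mid Ny\le0\}$. The polyhedron $\{\xi\mid NA\xi\le-Nb\}$ is the sum of its recession cone $D_1$ and the convex hull of the vertices of its intersection with $(\ker NA)^\perp$. Each vertex is determined by a subsystem of active constraints. It is therefore the image of $b$ under one of finitely many linear operators. □

The next lemma is Sturm's bound [17] with additional polyhedral constraints.

**Lemma 3** *Let $W\subset X$ be a polyhedral cone, and let $\mathcal A$ be a linear operator from $X$ to the symmetric $m\times m$ matrices. If $\|g\|\le1$, $\operatorname{dist}(g,W)\le\delta$ and $\mathcal Ag+\delta I\succeq0$, then*

$$\operatorname{dist}\big(g,W\cap\mathcal A^{-1}(\mathbf S_+^m)\big)\le\kappa\,\delta^{2^{1-m}},$$

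*with $\kappa$ independent of $g$ and $\delta$.*

*Proof* We may assume $\delta\le1$, and we use induction on $m$. For $m=1$, apply Hoffman's lemma. If $\mathcal Ag^0\succ0$ for some $g^0\in W$, project $g$ onto $W$ and add $\kappa\delta g^0$.

Otherwise, separation gives a nonzero $Z\succeq0$ with $\langle Z,\mathcal Aw\rangle\le0$ for $w\in W$. Let $z$ be a unit eigenvector for the largest eigenvalue of $Z$. The matrix $M=\mathcal Ag+\delta I\succeq0$ is bounded and satisfies $\langle Z,M\rangle=O(\delta)$. Hence $\langle z,Mz\rangle=O(\delta)$ and $Mz=O(\sqrt\delta)$. By Hoffman's lemma, $g$ is within $O(\sqrt\delta)$ of $W'=\{w\in W\mid(\mathcal Aw)z=0\}$. Apply the induction hypothesis to $W'$ and the compression of $\mathcal A$ to $z^\perp$. □

Most of our lower bounds use one model. Its data are:

- Euclidean spaces $V$, $Z$, $Z'$;
- a closed convex cone $K\subset Z$, a point $e\in\operatorname{int}K$, and a linear operator $A_0:V\to Z$;
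- a polyhedral cone $K'\subset Z'$ and a mapping $G=G_1+G_2:V\to Z'$, with $G_1$ linear and $G_2$ homogeneous quadratic.

The case $Z=\{0\}$ is allowed. We put $V_0=A_0^{-1}(K)$ and assume

$$G_1V_0-K'=Z'.\tag{12}$$

For $a\in V$, $\gamma\in\mathbf R$, $p\in Z'$ and $\varepsilon>0$, let $X=\mathbf R\times V$, $Q=\mathbf R_+^2\times K\times K'$, and

$$\begin{aligned}f(t,z)&=\langle a,z\rangle+\gamma t^2,\\F(t,z)&=\big(t,\ \varepsilon^2t^2-\|z\|^2,\ A_0z+t^2e,\ tG_1z+G_2(z)+t^3p\big).\end{aligned}\tag{13}$$

The nonzero feasible points are the points $t(1,v)$ with $t>0$ and

$$\|v\|\le\varepsilon,\qquad A_0v+te\in K,\qquad G(v)+tp\in K'.\tag{14}$$

At such a point $f=t(\langle a,v\rangle+\gamma t)$. We write $\bar h=(1,0)$.

**Lemma 4** *The nonzero elements of $H_2$ for (13) are the positive multiples of the vectors $(1,v)$ that satisfy (14) with $t=0$. For all small $\varepsilon$, independently of $p$, the mapping $F$ is 2-regular at $0$.*

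*Proof* Here $D_1=\mathbf R_+\times V_0$ and $P=\mathbf R\times\mathbf R_+\times\operatorname{cl}(K+\operatorname{im}A_0)\times K'$. The first assertion follows from (3).

By (12) and compactness, there is $\delta>0$ such that each $\eta\in(K')^\circ$ admits $\zeta\in V_0$ with $\|\zeta\|\le1$ and $\langle\eta,G_1\zeta\rangle\le-\delta\|\eta\|$. Let $\beta$ bound the norm of the symmetric bilinear mapping of $G_2$, and assume $3\beta\varepsilon<\delta$.

Let $h=(1,v)\in H_2$, and let $\lambda$ satisfy the hypotheses of (5). Then $\lambda=(0,-\mu,\nu,\eta)$ with $\mu\ge0$, $\nu\in K^\circ$ and $\eta\in(K')^\circ$. We make three choices of $\xi$.

For $\xi=h$, we obtain a nonnegative sum of nonpositive terms. Hence $\langle\nu,e\rangle=\langle\eta,G(v)\rangle=0$, and in particular $\nu=0$.

For $\xi=(1,0)$, we obtain

$$2\mu\varepsilon^2\le\langle\eta,G_1v\rangle=-\langle\eta,G_2(v)\rangle\le\beta\varepsilon^2\|\eta\|.$$

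For $\xi=(0,\zeta)$, we then obtain

$$0\le2\mu\langle v,\zeta\rangle+\langle\eta,G'(v)\zeta\rangle\le(3\beta\varepsilon-\delta)\|\eta\|.$$

Thus $\eta=0$ and $\mu=0$. □

## 4 Characterization of the growth rate

**Theorem 1** *Let $Q$ be polyhedral, let (7) hold, and let $F$ be 2-regular in a direction $h\in C_2\setminus\{0\}$.*

*Then $\Sigma=\Lambda^2(h)$ is a nonempty polytope. There is a semialgebraic, positively homogeneous function $\varphi:Y\to\mathbf R$, depending only on $(c,A,B,Q,h)$, such that*

$$\varphi(p)-\varphi(p')\le\sigma(p-p',\Sigma)\quad\forall\,p,p',\tag{15}$$

*and, with $\Xi=\{\xi\mid A\xi+B[h,h]\in Q\}$,*

$$q(h)=f''(0)[h,h]+\inf_{\xi\in\Xi}\Big\{\langle c,\xi\rangle+\varphi\Big(B[h,\xi]+\tfrac13F'''(0)[h,h,h]\Big)\Big\}.\tag{16}$$

*Proof* Let $\varphi(p)$ be the lower limit of $2\langle c,g\rangle/t$ as $t\downarrow0$, $g\to h$, $\tilde p\to p$, subject to

$$g\in D_1,\qquad B[g,g]+t\tilde p\in P.\tag{17}$$

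Rescaling $t$ shows that $\varphi$ is positively homogeneous. It is semialgebraic by the Tarski–Seidenberg theorem. The choice $g=h$, $\tilde p=0$ gives $\varphi(0)\le0$. If $\tilde p\to0$, then (11) gives $\operatorname{dist}(g,H_2)=o(t)$, so (7) yields $\varphi(0)=0$.

For $d\in Y$, consider the linear program

$$\text{minimize }\langle c,\zeta\rangle\quad\text{subject to }\zeta\in D_1,\ \ B[h,\zeta]+d\in P.\tag{18}$$

It is feasible by (4). Since $D_1^\circ=A^*Q^\circ$, its dual maximizes $\langle\lambda^2,d\rangle$ over $\Sigma$.

Let $(t,g,\tilde p)$ satisfy (17), and let $\zeta$ be feasible in (18). Since $D_1$ and $P$ are convex cones, (17) also holds for $(t,\,g+t\zeta/2,\,\tilde p+d+o(1))$. Thus

$$\varphi(p+d)\le\varphi(p)+\langle c,\zeta\rangle.$$

For $p=d=0$, this shows that (18) is bounded below, so $\Sigma\ne\emptyset$. By duality, the value of (18) is $\sigma(d,\Sigma)$, and it is finite for every $d$. Hence $\Sigma$ is a polytope, $\varphi$ is finite, and (15) holds.

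Write $p(\xi)=B[h,\xi]+\frac13F'''(0)[h,h,h]$. To prove "$\ge$" in (16), take feasible points $t_kh^k$ realizing (10), and put

$$b^k=\frac{2}{t_k^2}\big(F(t_kh^k)-t_kAh^k\big)=B[h^k,h^k]+\frac{t_k}3F'''(0)[h,h,h]+o(t_k).$$

Then $A(2h^k/t_k)+b^k\in Q$. Lemma 2 gives bounded $\xi^k$ with $A\xi^k+b^k\in Q$ and $g^k=h^k-t_k\xi^k/2\in D_1$. Along a subsequence, $\xi^k\to\xi\in\Xi$. Moreover,

$$P\ni b^k=B[g^k,g^k]+t_k\big(p(\xi)+o(1)\big),$$

$$\frac{2f(t_kh^k)}{t_k^2}=\frac{2\langle c,g^k\rangle}{t_k}+\langle c,\xi\rangle+f''(0)[h,h]+o(1).\tag{19}$$

The definition of $\varphi$ now gives the inequality.

To prove "$\le$", fix $\xi\in\Xi$ and take $(t_k,g^k,\tilde p^k)$ realizing $\varphi(p(\xi))$. The vectors $b^k=B[g^k,g^k]+t_k\tilde p^k$ lie in $P=Q+\operatorname{im}A$ and tend to $B[h,h]$. Hoffman's lemma gives $\xi^k\to\xi$ with $A\xi^k+b^k\in Q$. For $h^k=g^k+t_k\xi^k/2$,

$$F(t_kh^k)=t_kAg^k+\frac{t_k^2}2(A\xi^k+b^k)+o(t_k^3)\in Q+o(t_k^3).$$

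By (6), there are feasible points within $o(t_k^2)$ of $t_kh^k$. Since (19) holds again, the proof is complete. □

For polyhedral $Q$ and $\lambda^2\in\Lambda^2(h)$, put

$$\psi(h,\lambda^2)=\max\{\mathcal L(h,\lambda^1,\lambda^2)\mid(\lambda^1,\lambda^2)\in\Lambda(h)\}.$$

**Corollary 1** *Under the assumptions of Theorem 1,*

$$\min_{\lambda^2\in\Lambda^2(h)}\psi(h,\lambda^2)\ \le\ q(h)\ \le\ \max_{\lambda^2\in\Lambda^2(h)}\psi(h,\lambda^2).\tag{20}$$

*In particular, let $Q$ be polyhedral, let $F$ be 2-regular at $0$, and let (7) hold. If for every $h\in C_2\setminus\{0\}$, every $\lambda^2\in\Lambda^2(h)$ can be completed to a pair in $\Lambda(h)$ with $\mathcal L>0$, then quadratic growth holds.*

*Proof* The set $\Xi$ is nonempty, so linear programming duality gives

$$\psi(h,\lambda^2)=f''(0)[h,h]+\min_{\xi\in\Xi}\{\langle c,\xi\rangle+\langle\lambda^2,p(\xi)\rangle\}.$$

This is a finite, concave, piecewise linear function on $\Sigma$. By (15),

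$$\min_{\lambda^2\in\Sigma}\langle\lambda^2,p\rangle\le\varphi(p)\le\max_{\lambda^2\in\Sigma}\langle\lambda^2,p\rangle.$$

Insert these bounds into (16). For the lower bound, interchange the two minimizations. For the upper bound, use the minimax theorem and compactness of $\Sigma$. □

The upper bound in (20) is the polyhedral case of [2, Theorem 6]. We next identify the cones for which it always decides quadratic growth.

**Theorem 2** *If $Q$ is a subspace or a half-subspace and $F$ is 2-regular at $0$, then (S) is equivalent to quadratic growth.*

*For every other closed convex cone $Q$ with empty interior, there are $f$ and $F$ of degree two such that $F$ is 2-regular at $0$ and (S) holds, but $q(h)<0$ for some $h$.*

*Proof* Both (S) and quadratic growth imply (7). By (20), it suffices for the first assertion to show that $\Sigma=\Lambda^2(h)$ is a singleton for $h\in C_2\setminus\{0\}$.

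Suppose that $D_1$ is a subspace. Then $H_2=-H_2$, so $c$ vanishes on $H_2$. If $\zeta$ is feasible in (18) for $d=0$, then (11) gives $\operatorname{dist}(h+s\zeta,H_2)=O(s^2)$ as $s\downarrow0$. Hence $\langle c,\zeta\rangle=0$. Apply this to the sum of optimal solutions of (18) for $d$ and $-d$. We obtain $\sigma(d,\Sigma)+\sigma(-d,\Sigma)=0$ for all $d$, so $\Sigma$ is a singleton.

Otherwise $Q=L+\mathbf R_+e$ with $e\in L+\operatorname{im}A$. Then $P$ is a subspace, while $D_1$ and $D_1^\circ$ are half-subspaces. The difference $\lambda$ of two elements of $\Sigma$ satisfies $\pm\lambda\in P^\circ$ and

$$(B[h])^*\lambda\in D_1^\circ-D_1^\circ=D_1^\circ\cup(-D_1^\circ).$$

Applying (5) to $\lambda$ or $-\lambda$ gives $\lambda=0$.

For the second assertion, first let $Q=\mathbf R^2_+\times\{0\}$, $x=(t,w,s_1,s_2)$, and

$$f(x)=s_1+s_2+\tfrac12t^2,\qquad F(x)=\big(s_1+t^2,\ s_2,\ t(s_1-s_2)+w^2+s_2^2\big).$$

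Here $D_1=\{s\ge0\}$, $P=\mathbf R^2\times\{0\}$ and $H_2=\{x\in D_1\mid F_3(x)=0\}$.

Condition (5) asks that the gradient $(s_1-s_2,\,2w,\,t,\,2s_2-t)$ of $F_3$ at a nonzero point of $H_2$ take both signs on $D_1$. This is clear unless $s_1=s_2$ and $w=0$. In that case $s=0$ and $t\ne0$, and the gradient $(0,0,t,-t)$ again takes both signs.

Condition (7) holds, and $C_2$ consists of the vectors $h=(\tau,0,0,0)$. For $\tau\ne0$, the multipliers $\lambda^1=(0,-2,0)$, $\lambda^2=(0,0,-1/\tau)$ satisfy (8) and give $\mathcal L=\tau^2$. However, the points $(t,t^{3/2},-t^2,0)$, $t>0$, are feasible, and $f=-t^2/2$ there.

A general $Q$ as in the statement is the direct sum of a subspace and a pointed cone of dimension at least two. Hence there is a plane $\Pi$ through $0$ that meets the relative interior of $Q$ and satisfies $Q\cap\Pi=\mathbf R_+e_1+\mathbf R_+e_2$, with $e_1,e_2$ independent. Let $e_3,\dots,e_l$ be a basis of a complement of $\operatorname{span}Q$. Since $\operatorname{int}Q=\emptyset$, we have $l\ge3$. Add variables $z_4,\dots,z_l$ and use the constraint mapping

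$$F_1(x)e_1+F_2(x)e_2+F_3(x)e_3+\sum_{j\ge4}z_je_j.$$

Since $Q+\Pi=\operatorname{span}Q$, the cone $P$ is a hyperplane not containing $e_3$. The sets $D$, $D_1$, $H_2$ are the previous ones with $z=0$, and the verification of (5) is unchanged. By the Hahn–Banach theorem, $\lambda^1$ extends from $\Pi$ to an element of $Q^\circ$ vanishing on $e_3,\dots,e_l$. Take $\lambda^2\in P^\perp$ with $\langle\lambda^2,e_3\rangle=-1/\tau$. Then (S) holds as before. □

## 5 Lower bounds for polyhedral cones

**Lemma 5** *Let $\Sigma\subset\mathbf R^k$ be a nonempty polytope. Let $g:\mathbf R^d\to\mathbf R^k$ and $g_0:\mathbf R^d\to\mathbf R$ be polynomial, without constant or linear terms, and assume $g_0(u)+\sigma(g(u),\Sigma)>0$ for small $u\ne0$.*

*Then there is a family of problems (13), with $Q$ polyhedral and parameters $(\gamma,p)\in\mathbf R\times\mathbf R^k$, such that:*

- *$F$ is 2-regular at $0$, (7) holds, and $C_2=\mathbf R_+\bar h$;*
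- *a coordinate projection identifies $\Lambda^2(\bar h)$ with $\Sigma$, and $\psi(\bar h,\lambda)=2\gamma+2\langle\lambda,p\rangle$ for $\lambda\in\Sigma$;*
- *the growth rate is*

$$q(\bar h)=2\gamma+2\liminf_{t\downarrow0,\ u\to0}\frac{g_0(u)+\sigma(g(u)+tp,\Sigma)}t.\tag{21}$$

*Proof* Extend $u$ to a list $s=(u,s')$ of monomials in $u$, each new entry $s_j$ being a product $s_{i(j)}s_{l(j)}$ of earlier entries. Choose the list so that $g$ and $g_0$ become homogeneous quadratic expressions $\hat g(s)$ and $\hat g_0(s)$. Now treat $v=(s,y)$ as independent variables. Set $Z=\{0\}$, $\langle a,v\rangle=y$, and

$$G(v)=\big(\hat g(s),\ y-\hat g_0(s),\ (s_j-s_{i(j)}s_{l(j)})_j\big),\qquad K'=E\times\{0\},$$

where $E=\{(w,r)\mid\sigma(w,\Sigma)\le r\}$. The parameter $p$ is placed in the first $k$ coordinates of $Z'$. Since $G_1v=(0,y,s')$, condition (12) holds.

The last constraint in (14) says that $s$ is the list of monomials in $u$ and that

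$$y\ge g_0(u)+\sigma(g(u)+tp,\Sigma).$$

This gives (21). For small $\varepsilon$, it also gives the first assertion, by Lemma 4.

At $\bar h$, write $\lambda^2=(0,-\mu,\lambda,\eta_0,\eta')$. The $t$-component of (8) is $\lambda^1_1=2\mu\varepsilon^2$, and the signs force both sides to vanish. The remaining components say that $\eta_0=-1$ and $\eta'=0$. Moreover, $(\lambda,-1)\in E^\circ$ if and only if $\lambda\in\Sigma$. Finally, $\mathcal L=2\gamma+2\varepsilon^2\lambda^1_2+2\langle\lambda,p\rangle$, where $\lambda_2^1\le0$ is arbitrary. □

The next theorem shows that the properties of $\varphi$ listed in Theorem 1 cannot be supplemented.

**Theorem 3** *Let $\Sigma\subset\mathbf R^k$ be any nonempty polytope, and let $\varphi:\mathbf R^k\to\mathbf R$ be any semialgebraic, positively homogeneous function satisfying (15).*

*Then there is a family of problems as in Lemma 5 for which*

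$$q(\bar h)=2\gamma+2\varphi(p)\quad\forall\,(\gamma,p).$$

*Proof* The cone $\Gamma=\{(w,r)\mid r=\varphi(-w)\}$ is semialgebraic. It is therefore the projection, onto the first $k+1$ coordinates, of the zero set of a polynomial in a vector variable $\omega$.

Homogenize this polynomial with a variable $\rho$, and let $R(u)$ be the square of the result, where $u=(\rho,\omega)$. Put

$$(\pi(u),\pi_0(u))=\rho\,(\omega_1,\dots,\omega_{k+1})\in\mathbf R^k\times\mathbf R.$$

This mapping takes $R^{-1}(0)$ onto $\Gamma$; the zeros with $\rho=0$ go to $0$. Thus the continuous semialgebraic function $\Delta(u)=|\pi_0(u)-\varphi(-\pi(u))|$ vanishes on $R^{-1}(0)$. The Łojasiewicz inequality [6, Corollary 2.6.7] gives an integer $l\ge1$ with $\Delta^l\le\kappa R$ on the unit ball.

Choose an integer $N$ with $2N\ge5l$, and set

$$g(u)=\|u\|^{2N}\pi(u),\qquad g_0(u)=\|u\|^{2N}\pi_0(u)+R(u)+\|u\|^{2N+4}.$$

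We claim that

$$g_0(u)>\varphi(-g(u))\quad\text{for small }u\ne0.\tag{22}$$

If $\Delta(u)\le\|u\|^5$, then $\|u\|^{2N}\Delta(u)<\|u\|^{2N+4}$. Otherwise $R(u)\ge\|u\|^{5l}/\kappa\ge\|u\|^{2N}\Delta(u)$ for small $u$. In both cases (22) follows.

By (22) and (15), for small $u$ and $t\ge0$,

$$g_0(u)+\sigma(g(u)+tp,\Sigma)\ge t\varphi(p),$$

with strict inequality if $u\ne0$. So Lemma 5 applies, and the lower limit in (21) is at least $\varphi(p)$.

For the reverse inequality, choose $u^0=(1,\omega)\in R^{-1}(0)$ with $\pi(u^0)=-p$ and $\pi_0(u^0)=\varphi(p)$. Let $u=su^0$ and $t=s^{2N+2}\|u^0\|^{2N}$, with $s\downarrow0$. Then $g(u)=-tp$ and $g_0(u)=t\varphi(p)+o(t)$. □

For instance, $\varphi(p)$ can be the maximum or the minimum of $\langle\lambda,p\rangle$ over $\Sigma$. Hence neither bound in (20) can be improved using only the multipliers $\lambda^2$ and the values of $\psi$.

We now ask which arcs an exact condition must examine.

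**Theorem 4** (a) *For each $n\ge3$ there is a problem in $\mathbf R^n$ with $f$ of degree two and $F$ of degree three, having four inequality and $n-3$ equality constraints, with the following properties. The mapping $F$ is 2-regular at $0$, $C_2=\mathbf R_+\bar h$, condition (S) holds, and $q(\bar h)=-1$. Nevertheless, if $\alpha>2^{2-n}$, every feasible sequence $x^k=t_k\bar h+O(t_k^{1+\alpha})$, $t_k\downarrow0$, satisfies*

$$\liminf 2f(x^k)/t_k^2\ge1.$$

(b) *There is an absolute constant $\kappa_0$ with the following property. Under the assumptions of Theorem 1, let $n=\dim X$, $\alpha=2^{-\kappa_0n}$ and $r>q(h)$. Then there are $t_k\downarrow0$ and feasible points $x^k=t_kh+O(t_k^{1+\alpha})$ with $2f(x^k)\le rt_k^2$.*

*Proof* (a) Apply Lemma 5 with

$$d=k=1,\quad\Sigma=[-1,1],\quad g(u)=u^{2^{n-2}},\quad g_0=0,\quad p=-1,\quad\gamma=-\tfrac12.$$

Use the list $s_0=u$, $s_j=s_{j-1}^2$ for $1\le j\le n-3$, so that $g=s_{n-3}^2$. With $t$ and $y$, there are $n$ variables. The cone $E$ is given by two inequalities.

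We have $\psi(\bar h,-1)=1$, so (S) holds. The choice $u=t^{2^{2-n}}$ in (21) gives $q(\bar h)=-1$. Along a sequence as in the statement, however, $u=O(t^\alpha)$, and hence $g(u)=o(t)$. Therefore $y\ge|g(u)-t|=t-o(t)$ and $f\ge t^2/2-o(t^2)$.

(b) Replace $f$ and $F$ by their Taylor polynomials of degrees two and three. By (6), a feasible point $t(h+o(1))$ of either problem is within $o(t^2)$ of a feasible point of the other. Thus $q(h)$ is unchanged. After slightly decreasing $r$, it suffices to treat the polynomial problem.

Consider the planar set

$$\Omega=\{(t,\delta)\mid t>0,\ \exists\,g:\ \|g-h\|^2=\delta,\ F(tg)\in Q,\ 2f(tg)\le rt^2\}.$$

Its definition has one block of $n$ quantifiers and polynomials of degree at most six. By [4, Theorem 14.16], it has a quantifier-free description by polynomials of degree at most $N=6^{O(n)}$. This degree bound does not depend on the number of constraints.

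Let $\rho(t)=\min\{\delta\mid(t,\delta)\in\Omega\}$. Since $r>q(h)$, its lower limit at $0$ is zero. Being semialgebraic, $\rho$ is therefore defined for all small $t>0$ and tends to zero. Its graph lies in the boundary of $\Omega$. Hence, for small $t$, a nonzero polynomial of degree at most $N$ vanishes on the graph.

Either $\rho=0$ near $0$, or $\rho(t)\sim\kappa t^\beta$ with $\beta>0$. In the second case, two distinct monomials $t^i\rho^j$ of that polynomial must have the same order, which forces $\beta\ge1/N$. Thus the minimizers $g$ satisfy $\|g-h\|=O(t^{1/(2N)})$. □

For polyhedral $Q$ and a given $h$, the test of [2] is a linear program. No test of polynomial cost can be exact unless P = NP.

**Proposition 1** *Consider problems with rational polynomial data of degree at most three, four inequality constraints and any number of equality constraints. Suppose that $F$ is 2-regular at $0$, that $C_2$ is a given ray $\mathbf R_+\bar h$, and that (S) holds. Within this class it is NP-hard to distinguish $q(\bar h)=-1$ from $q(\bar h)=1$.*

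*Proof* The NP-complete partition problem asks whether given integers $b_1,\dots,b_d$ satisfy $\sum\pm b_j=0$ for some choice of signs. Apply Lemma 5 with $\Sigma=[-1,1]$, $p=-1$, $\gamma=-1/2$, and

$$g(u)=\|u\|^6,\qquad g_0(u)=\sum_j(u_j^2-u_1^2)^2+u_1^2\Big(\sum_jb_ju_j\Big)^2.$$

The monomials of degrees one to three suffice for the list $s$. The positivity assumption of Lemma 5 holds for all $u\ne0$, and one can take $\delta=1/2$ in Lemma 4. So $\varepsilon$ and all other data are computable in polynomial time. Condition (S) holds because $\psi(\bar h,-1)=1$.

If a partition exists, $g_0$ vanishes on a line, and (21) gives $q(\bar h)=-1$. Otherwise $g_0(u)\ge\kappa\|u\|^4\ge g(u)$ for small $u$. Then $g_0(u)+|g(u)-t|\ge t$, with equality at $u=0$, and $q(\bar h)=1$. □

## 6 Lower bounds for nonpolyhedral cones

For polyhedral cones, the gap in (20) is finite. The following construction makes it infinite.

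**Lemma 6** *Let $K\subset Z$ be a closed convex cone with $e\in\operatorname{int}K$, let $\mathcal A:U\to Z$ be linear, and let $\ell\in(\mathcal A^{-1}(K))^\circ$.*

*Then there is a problem (13) with data of degree two and constraint cone $K\times\mathbf R_+^4$ (up to the order of factors), such that $F$ is 2-regular at $0$ and (S) holds. Moreover, suppose that*

$$\mathcal Au(t)+te\in K,\qquad\limsup_{t\downarrow0}\|u(t)\|<\varepsilon,\qquad0\le r(t)=\langle\ell,u(t)\rangle\to0.$$

*Then for small $t>0$ the points $x(t)=t\big(1,u(t),\sqrt{r(t)/2},-r(t)/2\big)$ are feasible, and*

$$f(x(t))=t^2-\tfrac12t\,r(t).\tag{23}$$

*Proof* Take $v=(u,w,y)\in U\times\mathbf R^2$, $A_0v=\mathcal Au$, $\langle a,v\rangle=y$, $\gamma=1$, $p=0$, $K'=\mathbf R^2_+$, and

$$G(v)=\big(y+w^2,\ y-w^2+\langle\ell,u\rangle\big).$$

Varying $y$ shows that (12) holds, so Lemma 4 applies.

If $(1,v)\in H_2$, then $y\ge w^2-\langle\ell,u\rangle\ge w^2$. Hence (7) holds, and each nonzero critical direction has the form $h=\tau(1,u,0,0)$ with $\tau>0$. Take $\lambda^1=0$. Let $\lambda^2$ equal $-1/\tau$ in the coordinate of the first component of $G$, and zero elsewhere. Then (8) holds and $\mathcal L=2\tau^2$.

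Both components of $G$ vanish along $x(t)$. The last assertion therefore follows from (14). □

**Theorem 5** (a) *Let $Q=\mathbf S^m_+\times K'$, where $m\ge1$ and $K'$ is a polyhedral cone, and let $F$ be 2-regular at $0$. Then*

$$\operatorname{dist}(x,H_2)\le\kappa\|x\|^{1+2^{1-m}}\quad\text{for }x\in D\text{ near }0.$$

*Consequently, (7) implies $f(x)\ge-\kappa\|x\|^{1+2^{1-m}}$ on $D$ near $0$.*

(b) *For every $m\ge2$ there is a problem with $Q=\mathbf S^m_+\times\mathbf R^4_+$ and data of degree two, such that $F$ is 2-regular at $0$ and (S) holds, but*

$$f(x)\le-\kappa\|x\|^{1+2^{1-m}}$$

*along a feasible arc tending to $0$.*

*Proof* (a) By Lemma 1 and compactness, (11) holds with one constant for all unit vectors $g$. Let $x=tg\in D$ with $\|g\|=1$. Taylor's formula gives $\operatorname{dist}(Ag,Q)=O(t)$ and $\operatorname{dist}(B[g,g],P)=O(t)$. By Hoffman's lemma and Lemma 3, $\operatorname{dist}(g,D_1)=O(t^{2^{1-m}})$. Now (11) gives the first estimate. The second follows from $f(x)=\langle c,x\rangle+O(\|x\|^2)$.

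(b) For $u\in\mathbf R^m$, let $\mathcal Au$ have first row and first column $(u_1,\dots,u_m)$, diagonal entries $(\mathcal Au)_{ii}=u_{i+1}$ for $2\le i\le m-1$, and zeros elsewhere. If $\mathcal Au\succeq0$, then successively $u_m=\dots=u_2=0$. So Lemma 6 applies with $e=I$ and $\langle\ell,u\rangle=u_2$.

Choose $\delta\in(0,1)$ with $m\delta<\varepsilon$, and put

$$u_1(t)=m\delta,\qquad u_i(t)=\delta\,t^{2^{i-m-1}}\quad(2\le i\le m).\tag{24}$$

The Schur complement of the lower diagonal block of $\mathcal Au(t)+tI$ is

$$u_1+t-\sum_{i=2}^{m-1}\frac{u_i^2}{u_{i+1}+t}-\frac{u_m^2}t\ \ge\ m\delta-(m-2)\delta-\delta^2>0.$$

Thus this matrix is positive definite. By (23), $f(x(t))=t^2-\frac\delta2t^{1+2^{1-m}}$, and $\|x(t)\|$ is of order $t$. □

**Theorem 6** *For a closed convex cone $K$ with nonempty interior, the following are equivalent:*

(i) *$K$ is polyhedral;*

(ii) *for every problem with $Q=K\times\mathbf R_+^4$ such that $F$ is 2-regular at $0$ and (S) holds, there is $\kappa$ with $f(x)\ge-\kappa\|x\|^2$ on $D$ near $0$.*

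*If (i) fails, then (ii) fails for data of degree two with $q(\bar h)=-\infty$.*

*Proof* Theorem 5(a) with $m=1$ shows that (i) implies (ii).

If $K$ is not polyhedral, neither is $K^\circ$. By Mirkil's theorem [15], a finite-dimensional closed convex cone all of whose linear images are closed is polyhedral. Hence there are a linear operator $\mathcal A$ and a vector

$$\ell\in\operatorname{cl}(\mathcal A^*K^\circ)\setminus\mathcal A^*K^\circ.$$

This closure equals $(\mathcal A^{-1}(K))^\circ$, so Lemma 6 applies with any $e\in\operatorname{int}K$.

The problem of maximizing $\langle\ell,\xi\rangle$ subject to $\mathcal A\xi+e\in K$ has the Slater point $\xi=0$. If its value were finite, conic duality would give $\ell\in\mathcal A^*K^\circ$. So its value is $+\infty$.

For any feasible $\xi$ with $\langle\ell,\xi\rangle\ge0$, take $u(t)=t\xi$. Then $x(t)/t\to\bar h$, and (23) gives $q(\bar h)\le2-\langle\ell,\xi\rangle$. Thus $q(\bar h)=-\infty$. □

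## 7 Illustrative examples

The first example separates the three quantities in (20).

*Example 1* For $n=3$, the family used in Theorem 4(a) is

$$\text{minimize }y+\gamma t^2\quad\text{subject to }t\ge0,\quad u^2+y^2\le t^2/25,\quad ty\ge\pm(u^2+pt^3).$$

Here $\psi(\bar h,\lambda)=2\gamma+2\lambda p$ for $\lambda\in[-1,1]$, and (21) gives $q(\bar h)=2\gamma+2\max\{p,0\}$.

Let $p=-1$. Condition (S) holds exactly for $\gamma>-1$, quadratic growth exactly for $\gamma>0$, and the sufficient condition of Corollary 1 exactly for $\gamma>1$.

Now let $\gamma=-1/2$. The origin is a strict local solution for $p=1$, and it is not a local solution for $p=-1$. These two problems have the same first and second derivatives at $0$. So no necessary condition involving only those derivatives can reject the second problem.

The second example shows that the sufficient condition of Corollary 1 does not extend to semidefinite constraints, even when $\lambda^2$ is unique.

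*Example 2* Take $K=\mathbf S^3_+$, $e=I$ and $\mathcal A$ from the proof of Theorem 5(b). In (13), let

$$v=(u,y),\quad A_0v=\mathcal Au,\quad G(v)=y+u_2^2,\quad K'=\mathbf R_+,\quad\langle a,v\rangle=y,\quad\gamma=1,\quad p=0.$$

Lemma 4 gives 2-regularity at $0$. On $H_2$ we have $u_2=0$ and $y\ge0$, so (7) holds.

Let $h=(1,u,0)$ be critical. Every $\lambda^2=(0,-\mu,\nu,\eta)\in\Lambda^2(h)$ satisfies $\langle c,\xi\rangle+\langle\lambda^2,B[h,\xi]\rangle\ge0$ for $\xi\in D_1$. The choices $\xi=h$, $\xi=\bar h$ and $\xi=\pm(0,0,1)$ give in turn $\nu=0$, $\mu=0$ and $\eta=-1$. This unique $\lambda^2$, together with $\lambda^1=0$, satisfies (8) and gives $\mathcal L=2$.

Nevertheless, (24) with $y=-u_2^2$ defines a feasible arc on which $f=t^2-\delta^2t^{3/2}$. Thus $0$ is not a local solution.
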